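# Optimal sparsity from random costs in convex relaxations of column sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex relaxations of the column-sampling problem can have fully dense minimisers, so they are usually rounded or stopped early. We show that neither is needed once every column is charged an independent exponential cost. For an arbitrary family of non-negative functions, consider the cheapest reweighting that preserves their sum to a given relative accuracy. Up to absolute constants in size and accuracy, it is as sparse as any method can guarantee over all weightings of the family. In particular, one semidefinite program with a random objective returns a linear-size spectral sparsifier, or a certified Nyström approximation whose size is proportional to the effective dimension. For energy-based sampling, we determine the optimal worst-case error as a function of the spectrum, and show that subtracting exponential noise from the target potential attains it. For the trace norm, a smooth convex program comes asymptotically within a factor 3/2 of the optimal number of columns.

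**Key words.** Nyström approximation, convex relaxation, random costs, sparsification, coordinate projections.

**MSC codes.** 65F55, 90C25, 60D05, 68W20.

## 1. Introduction

A Nyström approximation of a positive-semidefinite (PSD) matrix is built from a few of its columns, and the *column-sampling problem* (CSP) asks how to choose them. Strong guarantees are available for leverage-score sampling, volume sampling and random pivoting [15, 10, 7]. Another approach gives each column a non-negative weight, optimises the weights, and keeps the columns with non-zero weight. Its difficulty is that convexity favours dense solutions.

Hutchings and Gauthier [12] follow this approach with an energy-based error map, and obtain sparsity by stopping a Frank-Wolfe procedure early. Gauthier and Suykens [9] use a deterministic $\ell^1$ penalty instead. Remark 4.2 of [12] reports an intriguing side effect: when the linear term of the energy is estimated by Monte Carlo, the exact minimiser is often sparse. That paper leaves open the effect of this noise, the relation between accuracy and spectral decay, and the potential of regularisation-based strategies.

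We show that noise of the right kind is an optimal source of sparsity, for the energy and for many other problems. The method is to minimise $\sum_i c_i\upsilon_i$ over all acceptable weight vectors $\upsilon\geqslant0$, where the $c_i$ are independent standard exponential variables. The costs do not depend on the data.

- Our main result, Theorem 3.1, concerns an arbitrary sum of non-negative functions. Suppose that each of its reweightings can be approximated to relative accuracy $\gamma$ with $s$ terms, by any means. Then the cheapest approximation of accuracy $O(\gamma)$ has $O(s)$ terms, with an exponential tail bound.
- For sums of PSD matrices, the method is one semidefinite program. Its solution has $O(1+d/\varepsilon^2)$ terms, where $d$ is the effective dimension (Theorem 3.3).
- For the energy of [12], the method amounts to perturbing the target potential. We bound its error in terms of the spectrum and prove a matching lower bound for all sampling strategies (Theorems 4.1 and 4.2).
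- For the trace error, a smooth program selecting $m$ columns on average comes within a factor $1+\frac32k/m+O(k^2/m^2)$ of the best rank-$k$ approximation (Theorem 4.4).

Linear-size spectral sparsifiers are due to Batson, Spielman and Srivastava [1]; see [4, 3] for extensions. Existing constructions add terms sequentially, solve a sequence of semidefinite programs [13], iterate partial colourings [18, 19], or minimise non-convex functions [8]. Eldan and Singh [6] use a random linear objective to produce a partial colouring, which fixes a constant fraction of the coordinates. Random $\ell^1$ weights also appear in the randomised lasso [14]. We know of no earlier result showing that a single convex program with data-independent costs reaches the optimal size from an arbitrary number of terms. Our analysis starts from the conditioning argument of Dyer, Frieze and McDiarmid [5] for linear programs with random costs. In their setting the number of constraints bounds the support. Here no such bound is available, and we control the support through volumes of coordinate projections.

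Section 2 introduces the random-cost programs and the law of their supports. Section 3 contains the main theorem, and Section 4 treats the energy and the trace error. Section 5 discusses limitations. Technical lemmas are in Appendix A, and all other proofs are in Appendix B.

## 2. Overall framework and notations

We write $[N]=\{1,\dots,N\}$ and $\mathbb 1=(1)_{i\in[N]}$. The conjugate transpose is denoted by $*$ and the Loewner order by $\preceq$. A vector $h\in\mathbb R^N$ has support $I_h$, positive and negative parts $h^+$ and $h^-$, and restriction $h_J$ to $J\subseteq[N]$. For $\mathcal Q\subseteq\mathbb R^N$, we set $\mathcal Q_J=\{h_J\mid h\in\mathcal Q\}$. Throughout, $c\in\mathbb R^N_{>0}$ has independent standard exponential entries.

### 2.1. Selection vectors and error maps

Let $\mathbf K\in\mathbb C^{N\times N}$ be PSD with positive diagonal and non-zero eigenvalues $\lambda_1\geqslant\dots\geqslant\lambda_p$. Set $\tau_k=\sum_{j>k}\lambda_j$. Write $\mathbf K=X^*X$, where $X$ has columns $x_i\in\mathbb C^p$, and define
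$$A(\upsilon)=\sum_{i\in[N]}\upsilon_ix_ix_i^*,\qquad A=A(\mathbb 1).$$
A *selection vector* $\upsilon$ induces the Nyström approximation $\hat{\mathbf K}(\upsilon)=X^*P_\upsilon X$, where $P_\upsilon$ is the orthogonal projection onto $\operatorname{span}\{x_i\mid i\in I_\upsilon\}$. As in [12], we consider
$$C_{\rm tr}(\upsilon)=\operatorname{tr}\big(\mathbf K-\hat{\mathbf K}(\upsilon)\big),\qquad C_{\rm F}(\upsilon)=\|\mathbf K-\hat{\mathbf K}(\upsilon)\|_{\rm F}^2,$$
and the energy-based error maps
$$D(\upsilon)=\|A-A(\upsilon)\|_{\rm F}^2=(\mathbb 1-\upsilon)^*\mathbf S(\mathbb 1-\upsilon),\qquad R(\upsilon)=\min_{t\geqslant0}D(t\upsilon).$$
Here $\mathbf S_{i,j}=|\mathbf K_{i,j}|^2$, and $\mathfrak g=\mathbf S\mathbb 1$ is the *target potential*. By [12, Lemma 2.8], $C_{\rm F}\leqslant R\leqslant D$.

### 2.2. Random-cost programs

Let $F$ be convex, differentiable and bounded below on an open convex set containing $\mathbb R^N_{\geqslant0}$. Let $\mathcal C\subseteq\mathbb R^N$ be closed and convex, with $\mathbb 1\in\mathcal C$. We study the programs
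$$\min\{F(\upsilon)+c^*\upsilon\mid\upsilon\geqslant0\},\tag{2.1}$$
$$\min\{c^*\upsilon\mid\upsilon\geqslant0,\ \upsilon\in\mathcal C\}.\tag{2.2}$$
Both minima are attained. The optimal value is a concave function of $c$, and every minimiser is one of its supergradients. The minimiser is therefore almost surely unique. We denote it by $\hat\upsilon$ and its support by $\hat I$.

*Remark 2.1.* Breaking the symmetry between columns is essential. Suppose that $\mathbf K$ is circulant and $\mathbf S$ is invertible. If all columns have the same cost and $F$ is a positive multiple of $D$, the minimiser of (2.1) is unique and shift-invariant. It selects either no column or every column. ◁

For $J\subseteq[N]$ and $a\in\mathbb R^J_{>0}$, let $h^J(a)\in\mathbb R^N$ be the value of $-\nabla F$ at a minimiser of $F(\upsilon)+a^*\upsilon_J$ over the vectors $\upsilon\geqslant0$ supported in $J$. Set $\mathcal A_J=\{a\in\mathbb R^J_{>0}\mid h^J(a)_J=a\}$.

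**Lemma 2.2.** *The maps $h^J$ are well defined and continuous. The minimiser of (2.1) satisfies*
$$\mathbb P(\hat I=J)=\int_{\mathcal A_J}\exp\big(-\|h^J(a)^+\|_1\big)\,da,\tag{2.3}$$
*and, with $\hat h=-\nabla F(\hat\upsilon)$,*
$$\mathbb E|\hat I|=\mathbb E\|\hat h^+\|_1.\tag{2.4}$$

For a compact convex set $\mathcal Q\subseteq\mathbb R^N$, define $V_0(\mathcal Q)=1$ and
$$V_m(\mathcal Q)=m!\sum_{|J|=m}\operatorname{vol}\big(\mathcal Q_J\cap\mathbb R^J_{>0}\big),\qquad m\geqslant1.$$

**Theorem 2.3.** *Let $\mathcal Q=\{h\mid\|h^+\|_1\leqslant1\text{ and }h^*z\geqslant0\text{ for all }z\in\mathcal C\}$. For every $m$, the minimiser of (2.2) satisfies*
$$\mathbb P(|\hat I|\geqslant m)\leqslant\sum_{j\geqslant m}V_j(\mathcal Q).$$

Since $\mathbb 1\in\mathcal C$, every $h\in\mathcal Q$ also satisfies $\|h^-\|_1\leqslant1$, so $\mathcal Q$ is compact.

## 3. Optimality of random-cost sampling

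Let $\mathcal Y\subseteq\mathbb R^N_{\geqslant0}$ be any set. For non-negative functions $f_1,\dots,f_N$ on a common domain, $\mathcal Y$ would consist of the vectors $(f_i(x))_{i\in[N]}$. We call $\upsilon\in\mathbb R^N$ an *$\varepsilon$-approximation* of $\omega\in\mathbb R^N_{\geqslant0}$ if $I_\upsilon\subseteq I_\omega$ and
$$|y^*(\upsilon-\omega)|\leqslant\varepsilon\,y^*\omega\quad\text{for all }y\in\mathcal Y.$$

**Theorem 3.1.** *Let $s\geqslant1$ and $\gamma\geqslant0$. Suppose that every $\omega\geqslant0$ with $2s$ non-zero entries has a $\gamma$-approximation with at most $s$ non-zero entries. Let $\varepsilon>2^{11}\gamma$, and let $\mathcal C$ be the set of $\varepsilon$-approximations of $\mathbb 1$. Then the minimiser of (2.2) satisfies*
$$\mathbb P\big(|\hat I|\geqslant64s+q\big)\leqslant2\cdot4^{-q},\qquad q\in\mathbb N.$$
*In particular, $\mathbb E|\hat I|\leqslant64s+1$.*

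Thus every sparsification theorem that holds for all reweightings of a family also holds, up to absolute constants, for the single program (2.2). The program needs to know neither $s$ nor why sparse approximations exist. For example, Reis and Rothvoss [19, Theorem 1] prove that every sum $\sum_i|a_i^*x|$ on $\mathbb R^p$ has an $\varepsilon$-approximation with $O(p/\varepsilon^2)$ terms, for $0<\varepsilon\leqslant1$. By Theorem 3.1, the cheapest approximation has expected size of that order.

We deduce Theorem 3.1 from a more flexible statement, which only involves reweightings satisfying a budget constraint.

**Proposition 3.2.** *Let $\mathcal T\subseteq\{y\geqslant0\mid y^*\mathbb 1\leqslant1\}$ be compact and convex, with $0\in\mathcal T$. Let $\mu\in\mathbb R^N_{\geqslant0}$ satisfy $\mu^*\mathbb 1\leqslant1$, and let $n\geqslant1$ and $\beta\geqslant0$. Suppose that for every $\omega\geqslant0$ with $|I_\omega|=n$ and $\mu^*\omega\leqslant1$, there is a vector $z$ supported in $I_\omega$ such that*
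$$\sum_{i\in I_\omega}\frac{|z_i|}{\omega_i}\geqslant n,\qquad|y^*z|\leqslant\beta\ \text{ for all }y\in\mathcal T\text{ with }y^*\omega\leqslant1.\tag{3.1}$$
*Let $\varepsilon>2^{10}\beta$ and $\mathcal C=\{\upsilon\mid|y^*(\upsilon-\mathbb 1)|\leqslant\varepsilon\text{ for all }y\in\mathcal T\}$. Then the minimiser of (2.2) satisfies $\mathbb P(|\hat I|\geqslant32n+q)\leqslant2\cdot4^{-q}$ for all $q\in\mathbb N$.*

The vector $\mu$ enters only the analysis. Taking it proportional to the ridge leverage scores gives the next result.

**Theorem 3.3.** *Let $M_1,\dots,M_N$ be PSD matrices with sum $M\neq0$. Let $\rho\geqslant0$ be such that $M+\rho\mathbf I$ is invertible, and set $d=\operatorname{tr}\big(M(M+\rho\mathbf I)^{-1}\big)$. For $\varepsilon>0$, let $\hat\upsilon$ minimise $c^*\upsilon$ subject to*
$$\upsilon\geqslant0,\qquad-\varepsilon(M+\rho\mathbf I)\preceq\sum_i(\upsilon_i-1)M_i\preceq\varepsilon(M+\rho\mathbf I).$$
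*For an absolute constant $C$ and all $q\in\mathbb N$,*
$$\mathbb P\big(|\hat I|\geqslant C(1+d/\varepsilon^2)+q\big)\leqslant2\cdot4^{-q}.$$
*In particular, take $M_i=x_ix_i^*$, $\varepsilon=1/2$ and $\rho=\tau_k/k$ with $1\leqslant k<p$. Then $\mathbb E|\hat I|=O(k)$, and every realisation satisfies*
$$\|\mathbf K-\hat{\mathbf K}(\hat\upsilon)\|_{\rm sp}\leqslant\tau_k/k,\qquad C_{\rm tr}(\hat\upsilon)\leqslant2\tau_k,\qquad C_{\rm F}(\hat\upsilon)\leqslant2\tau_k^2/k.$$

## 4. Differentiable relaxations of the CSP

The constants of Section 3 are large. For smooth programs of the form (2.1), direct arguments based on (2.4) give small ones.

### 4.1. Perturbation of the target potential

For $\theta>0$ and $F=D/(2\theta)$, program (2.1) is equivalent to
$$\min\{\upsilon^*\mathbf S\upsilon-2(\mathfrak g-\theta c)^*\upsilon\mid\upsilon\geqslant0\}.\tag{4.1}$$
This is the problem of [12, Section 4] with the approximate potential $\mathfrak g-\theta c$. For an integer $k\geqslant0$, define
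$$\Delta_k=\inf_{\dim\mathcal E\leqslant k}\sum_{i\in[N]}\operatorname{dist}_{\rm F}(x_ix_i^*,\mathcal E),$$
where $\mathcal E$ ranges over real subspaces of Hermitian matrices, and
$$\Gamma_k=\inf\Big\{\sum_{j}\lambda_jw_j\ \Big|\ w\in\mathbb R^p_{\geqslant0},\ \#\{(j,l)\in[p]^2\mid w_jw_l<1\}\leqslant k\Big\}.$$
The quantity $\Gamma_k$ depends only on the spectrum of $\mathbf K$, and $\Gamma_k\leqslant\tau_0$.

**Theorem 4.1.** *Let $\hat\upsilon$ solve (4.1), and set $m=\mathbb E|\hat I|$ and $k=\lfloor m/4\rfloor$. Then*
$$\mathbb E\,R(\hat\upsilon)\leqslant\mathbb E\,D(\hat\upsilon)\leqslant\frac{8\Delta_k^2}{m}\leqslant\frac{8\Gamma_k^2}{m}.$$

**Theorem 4.2.** *For all $\lambda_1\geqslant\dots\geqslant\lambda_p>0$ and every integer $m\geqslant1$, there is a PSD matrix of rank at most $p$, with $j$-th eigenvalue at most $\lambda_j$ for all $j\in[p]$, such that*
$$R(\upsilon)\geqslant2^{-12}\min\{\lambda_1^2,\ \Gamma_{12m}^2/m\}$$
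*for every real selection vector $\upsilon$ with at most $m$ non-zero entries.*

The second term realises the minimum whenever $m\geqslant(\tau_0/\lambda_1)^2$. In that range, the optimal worst-case energy error is therefore $\Gamma_m^2/m$, up to absolute constants in the error and in the sample size. Program (4.1) attains it without knowing the spectrum.

*Remark 4.3 (Spectral decay).* Let $p$ be large relative to $m$. The estimates of $\Gamma_k$ in Appendix B give the following orders.

| Eigenvalues | Optimal worst-case $R$ | $C_{\rm F}$ from Theorem 3.3 |
|---|---|---|
| $\lambda_j=j^{-a}$, $a>1$ | $m^{-a}(\log m)^{a+1}$ | $m^{1-2a}$ |
| $\lambda_j=2^{-j}$ | $e^{-\Theta(\sqrt m)}$ | $e^{-\Theta(m)}$ |

For fast decay, $R$ can thus be much larger than the attainable Nyström error, however well it is minimised. This is consistent with the loss of accuracy reported for steep spectra in [12, Section 5.2.1]. ◁

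The bound in terms of $\Delta_k$ holds, with the same proof, for any Gram matrix $\mathbf S$. For kernel quadrature against a finitely supported probability measure, with integral-operator eigenvalues $\sigma_j$, it gives non-negative weights with mean squared worst-case error at most $\frac8m\sum_{j>m/4}\sigma_j$. Positive rules based on sampling and compression are studied in [11], and with optimal order in [16].

### 4.2. Trace error

Consider the convex map
$$T(\upsilon)=\operatorname{tr}\big(A(\mathbf I+A(\upsilon))^{-1}\big)=\operatorname{tr}\big((\mathbf I+\mathbf K\operatorname{diag}(\upsilon))^{-1}\mathbf K\big).$$

**Theorem 4.4.** *For $\theta>0$, let $\hat\upsilon$ solve (2.1) with $F=T/\theta$, and set $m=\mathbb E|\hat I|$. For every integer $0\leqslant k<m/6$,*
$$\mathbb E\,C_{\rm tr}(\hat\upsilon)\leqslant\frac{2\tau_k}{1+\sqrt{1-6k/m}}.$$

As $\varepsilon\to0$, an expected error of $(1+\varepsilon)\tau_k$ is therefore reached with $(\frac32+o(1))k/\varepsilon$ columns on average. In the worst case, about $k/\varepsilon$ columns are necessary [10].

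*Remark 4.5 (Choice of $\theta$).* In Theorems 4.1 and 4.4, $m$ is continuous in $\theta$, because the law of $\theta c$ is continuous in total variation. By (2.3) with $J=\emptyset$, $m\to0$ as $\theta\to\infty$. Comparison with multiples of $\mathbb 1$ shows that the expected error tends to zero as $\theta\to0$. Hence either a prescribed mean size is attained by some $\theta$, or an arbitrarily small error is attained with a smaller mean size. ◁

## 5. Concluding discussion

Independent exponential costs turn a convex description of the acceptable approximations into a sampler of optimal size. The conditions $\hat h\leqslant c$ hold with equality on the support, so the dual solution must interpolate the noise there. If short sums can be compressed, the dual solutions are too rigid to interpolate many independent values.

The optimality in Theorem 3.1 is relative to the hardest reweighting of the family, and a particular sum may have sparser approximations. Our results concern exact minimisers. We make no claim about running times and report no experiments. It would be useful to know how quickly the weight-optimisation procedure of [12] solves (4.1). Finally, Theorem 4.1 concerns noise that is added deliberately. It does not cover the discrete, column-dependent noise of the Monte Carlo estimators in [12].

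## Appendix A. Technical results

The first lemma is a volumetric form of the Sauer-Shelah lemma; see [20] for closely related results.

**Lemma A.1.** *Let $L\subseteq[0,1]^m$ be compact and convex, and let $0<t\leqslant1$. If no projection of $L$ onto $n$ coordinates contains a translate of $[0,t]^n$, then*
$$\operatorname{vol}(L)\leqslant\sum_{j<n}\binom mjt^{m-j}\leqslant2^mt^{m-n}.$$

*Proof.* For $n=0$, the hypothesis means that $L$ is empty. For $n\geqslant1$ we use induction on $m$, the case $m=0$ being clear. Let $L'$ be the projection of $L$ onto the first $m-1$ coordinates, and set $L_u=\{z\mid(z,u)\in L,\ (z,u+t)\in L\}$. The fibres of $L$ are intervals, so
$$\operatorname{vol}(L)\leqslant t\operatorname{vol}(L')+\int_0^1\operatorname{vol}(L_u)\,du.$$
The set $L'$ satisfies the hypothesis with $n$. If a projection of $L_u$ contains a cube $B$, then by convexity a projection of $L$ contains $B\times[u,u+t]$. Each $L_u$ therefore satisfies the hypothesis with $n-1$, and Pascal's rule completes the induction. ∎

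In the next two lemmas, $\mathcal Q\subseteq\mathbb R^N$ is non-empty, compact and convex, and $\|h^+\|_1\leqslant1$ and $\|h^-\|_1\leqslant1$ for all $h\in\mathcal Q$. We write $V_m=V_m(\mathcal Q)$ and $V_\star=\max_mV_m\in[1,\infty)$.

Equip $\Omega=[N]\times(0,\infty)$ with the product of counting and Lebesgue measures. Let $\mathcal V_m\subseteq\Omega^m$ be the set of tuples $\pi=((i_l,a_l))_{l\leqslant m}$ for which some $h\in\mathcal Q$ satisfies $a_l=h_{i_l}$ for all $l$. The elements of $\mathcal V_m$ with a repeated index form a null set, so $\mathcal V_m$ has measure $V_m$.

Define $\mathcal W_m\supseteq\mathcal V_m$ in the same way with the conditions $a_l\leqslant h_{i_l}$. For $\pi\in\mathcal W_m$, let $h^\pi$ be the element of $\mathcal Q$ of least Euclidean norm satisfying these conditions. The map $\pi\mapsto h^\pi$ is Borel, being a pointwise limit of the continuous maps obtained by penalising the conditions quadratically.

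The next proof counts tuples through their active constraints, in the manner of [2].

**Lemma A.2.** *Let $\nu^1,\dots,\nu^m\in\mathbb R^N_{\geqslant0}$. The set of tuples in $\Omega^m$ for which some $h\in\mathcal Q$ satisfies $a_l\leqslant2h_{i_l}+\nu^l_{i_l}$ for all $l$ has measure at most $V_\star\prod_l(4+\|\nu^l\|_1)$.*

*Proof.* For $\pi\in\mathcal W_m$, let $U$ be the set of $l$ with $a_l=h^\pi_{i_l}$. The subtuple $\pi_U$ lies in $\mathcal V_{|U|}$. Removing inactive constraints does not change the minimiser of a strictly convex function, so $h^\pi=h^{\pi_U}$. Given $\pi_U$, each remaining point lies in $\{(i,a)\in\Omega\mid a\leqslant h^{\pi_U}_i\}$, which has measure at most 1. Hence $\mathcal W_m$ has measure at most $\sum_UV_{|U|}\leqslant2^mV_\star$.

Now split the set in the statement according to $U=\{l\mid a_l>\nu^l_{i_l}\}$. A point with $l\notin U$ ranges over a set of measure $\|\nu^l\|_1$. The points $(i_l,(a_l-\nu^l_{i_l})/2)$, $l\in U$, form an element of $\mathcal W_{|U|}$. The total measure is thus at most $\sum_U4^{|U|}V_\star\prod_{l\notin U}\|\nu^l\|_1$, as claimed. ∎

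**Lemma A.3.** *For every $j\geqslant0$, we have $V_j^2\leqslant2^{14j}V_\star$.*

*Proof.* Assume that $j\geqslant1$ and $V_j>0$. Let $\pi$ and $\pi'$ be independent and uniform on $\mathcal V_j$, and write their concatenation as $((i_l,a_l))_{l\leqslant2j}$. By symmetry, all the indices $i_l$ have the same law $\nu$. Set
$$\xi_l=(h^{\pi'})^-_{i_l}/\nu_{i_l}\quad(l\leqslant j),\qquad\xi_l=(h^{\pi})^-_{i_l}/\nu_{i_l}\quad(l>j).$$
Independence and $\|h^-\|_1\leqslant1$ give $\mathbb E\xi_l\leqslant1$. With probability at least $1/2$ we thus have $\sum_l\xi_l\leqslant4j$, and then the integers $k_l=\lceil\xi_l\rceil$ sum to at most $6j$. Moreover, $h=(h^\pi+h^{\pi'})/2\in\mathcal Q$ satisfies
$$a_l\leqslant2h_{i_l}+k_l\nu_{i_l},\qquad l\leqslant2j.$$
There are $\binom{8j}{2j}\leqslant2^{8j-1}$ possible vectors $(k_l)$. For each of them, Lemma A.2 and the arithmetic-geometric mean inequality bound the measure of such tuples by $7^{2j}V_\star$. Hence $V_j^2/2\leqslant2^{8j-1}49^jV_\star$. ∎

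The last lemma uses the barrier regularisation of discrepancy theory [17]. Minimising two barriers minus a quadratic term is also the approach of Friedland [8].

**Lemma A.4.** *Let $B_1,\dots,B_n$ be PSD matrices whose sum $B$ satisfies $B\preceq\mathbf I$ and $\operatorname{tr}B\leqslant d$. There is $\alpha\in\mathbb R^n$ with $\|\alpha\|_1\geqslant n$ and $\|\sum_i\alpha_iB_i\|_{\rm sp}\leqslant16\sqrt{d/n}$.*

*Proof.* The case $B=0$ is trivial. Otherwise, restrict all matrices to the range of $B$. Set $E=\sum_i\alpha_iB_i$, $G_\pm=(u\mathbf I\pm E)^{-1}$ and $\kappa=4\sqrt{dn}/n^2$. Consider
$$\Phi(\alpha,u)=u+\frac2n\sum_\pm\operatorname{tr}(BG_\pm)-\kappa\|\alpha\|_2^2,\qquad\alpha\in[-1,1]^n,\quad u>\|E\|_{\rm sp}.$$
This function diverges as $u-\|E\|_{\rm sp}\to0$ or $u\to\infty$, so it has a minimiser. At that point, stationarity in $u$ gives $\sum_\pm\operatorname{tr}(BG_\pm^2)=n/2$. Define
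$$a_i=\sum_\pm\operatorname{tr}(G_\pm B_i),\qquad b_i=\frac2n\sum_\pm\operatorname{tr}(G_\pm BG_\pm B_i).$$
Then $\sum_ib_i\leqslant1$, and $\sum_ia_i\leqslant\sqrt{dn}$ by the Cauchy-Schwarz (CS) inequality.

If $|\alpha_i|<1$, the second derivative in $\alpha_i$ is non-negative. Since $B_iG_\pm B_i\preceq\operatorname{tr}(G_\pm B_i)B_i$, this gives
$$\kappa\leqslant\frac2n\sum_\pm\operatorname{tr}(G_\pm BG_\pm B_iG_\pm B_i)\leqslant a_ib_i.$$
The number of such indices is at most $\sum_i\sqrt{a_ib_i/\kappa}\leqslant n/2$, so $\|\alpha\|_1\geqslant n/2$. Finally,
$$\|E\|_{\rm sp}<u\leqslant\Phi\big(0,2\sqrt{d/n}\big)+\kappa n\leqslant8\sqrt{d/n}.$$
The vector $2\alpha$ has the required properties. ∎

## Appendix B. Proofs

**Proof of Lemma 2.2.** Let $\upsilon$ and $\upsilon'$ minimise the same restricted problem. Convexity and first-order optimality give $F(\upsilon')=F(\upsilon)+\nabla F(\upsilon)^*(\upsilon'-\upsilon)$. Thus $\nabla F(\upsilon)$ is a subgradient at $\upsilon'$, and the two gradients coincide. So $h^J$ is well defined. It is continuous because the minimisers are locally bounded in $a$, their limit points are minimisers, and $\nabla F$ is continuous.

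The optimality conditions of (2.1) state that $\hat h\leqslant c$, with equality on $\hat I$. Let $J(c)=\{i\mid\hat h_i=c_i\}$. We claim that $J(c)=J$ if and only if
$$c_J\in\mathcal A_J\quad\text{and}\quad c_i>h^J_i(c_J)\text{ for all }i\notin J,\tag{B.1}$$
and that $\hat h=h^J(c_J)$ in this case. Indeed, if $J(c)=J$, then $\hat\upsilon$ solves the problem restricted to $J$. Conversely, under (B.1), a restricted minimiser satisfies the optimality conditions of the full problem.

If $i\in J(c)$ and $\hat\upsilon_i=0$, then $c_i=h_i^{J'}(c_{J'})$ with $J'=[N]\setminus\{i\}$. This event has probability zero, so $\hat I=J(c)$ almost surely. Integrating the exponential density over (B.1) gives (2.3).

Conditionally on $\hat I$ and $c_{\hat I}$, the variable $c_i-\hat h_i^+$ vanishes for $i\in\hat I$. By (B.1) and lack of memory, it is standard exponential for $i\notin\hat I$. Hence $N-\mathbb E\|\hat h^+\|_1=N-\mathbb E|\hat I|$. ∎

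**Proof of Theorem 2.3.** For $\delta>0$, let $\upsilon^\delta$ solve (2.1) with $F=\operatorname{dist}(\cdot,\mathcal C)^2/(2\delta)$. Consider a minimiser $\upsilon$ of the problem restricted to $J$, with costs $a\in\mathcal A_J$. Let $\bar\upsilon$ be its projection onto $\mathcal C$. Then $h=h^J(a)=(\bar\upsilon-\upsilon)/\delta$, and for all $z\in\mathcal C$,
$$h^*z\geqslant h^*\bar\upsilon\geqslant h^*\upsilon=a^*\upsilon_J\geqslant0.$$
Therefore $\|h^J(a)^+\|_1\leqslant t$ implies $a\in t\mathcal Q_J$. Using $e^{-u}=\int_u^\infty e^{-t}dt$ in (2.3), we obtain
$$\mathbb P(I_{\upsilon^\delta}=J)\leqslant\operatorname{vol}(\mathcal Q_J\cap\mathbb R^J_{>0})\int_0^\infty t^{|J|}e^{-t}dt.$$
Summing over $J$ proves the bound for $\upsilon^\delta$.

Let $\hat\upsilon$ solve (2.2). We have $F(\upsilon^\delta)+c^*\upsilon^\delta\leqslant c^*\hat\upsilon$. Along a sequence $\delta\to0$, the vectors $\upsilon^\delta$ are thus bounded, and their limit points solve (2.2). Almost surely, $\upsilon^\delta\to\hat\upsilon$, so $\hat I\subseteq I_{\upsilon^\delta}$ eventually. Fatou's lemma concludes the proof. ∎

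**Proof of Proposition 3.2.** If $\varepsilon\geqslant1$, then $\hat\upsilon=0$. Assume that $\varepsilon<1$, and set
$$\mathcal Q=\{h\in\varepsilon^{-1}(\mathcal T-\mathcal T)\mid\|h^+\|_1\leqslant1,\ \|h^-\|_1\leqslant1\}.$$
This set is compact and convex, and it contains $\mathcal T$.

It also contains the set of Theorem 2.3. Indeed, let $h$ belong to the latter, and let $z$ satisfy $|y^*z|\leqslant1$ for all $y\in\mathcal T$. Then $\mathbb 1-\varepsilon z\in\mathcal C$, so $\varepsilon h^*z\leqslant h^*\mathbb 1\leqslant1$. By the bipolar theorem, $\varepsilon h\in\operatorname{conv}(\mathcal T\cup-\mathcal T)\subseteq\mathcal T-\mathcal T$. It therefore suffices to prove that $V_m=V_m(\mathcal Q)\leqslant4^{32n-m}$ for all $m$.

*Dyadic decomposition.* Fix $J$ with $|J|=m\geqslant1$. For each $a\in\mathcal Q_J\cap\mathbb R^J_{>0}$, choose $h\in\mathcal Q$ with $h_J=a$, and write $\varepsilon h=y-y'$ with $y,y'\in\mathcal T$. Let $b_i$, $i\in J$, be the integer powers of 2 such that
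$$b_i/2<h_i+y_i+\mu_i\leqslant b_i.\tag{B.2}$$
Let $\mathcal B_J$ be the countable set of vectors $b$ obtained in this way. On $J$ we have $h_i>0$ and $y_i'\leqslant y_i$, so $h_i$, $y_i$, $y_i'$ and $\mu_i$ are all at most $b_i$. Hence $(a_i/b_i)_{i\in J}$ belongs to the compact convex set
$$L_b=[0,1]^J\cap\Big\{\Big(\frac{y_i-y'_i}{\varepsilon b_i}\Big)_{i\in J}\ \Big|\ y,y'\in\mathcal T,\ y_J\leqslant b,\ y'_J\leqslant b\Big\}.$$

*Absence of cubes.* Set $t=2^{-8}$. Suppose that the projection of $L_b$ onto some $U\subseteq J$ with $|U|=n$ contains a translate of $[0,t]^U$. Define $\omega_i=1/(nb_i)$ on $U$ and $\omega_i=0$ elsewhere. Then $\mu^*\omega\leqslant1$, so some $z$ satisfies (3.1).

Choose two points of $L_b$ whose difference on $U$ is $(t\operatorname{sign}z_i)_{i\in U}$, and let $y^1,\dots,y^4\in\mathcal T$ represent them. Each satisfies $(y^r)^*\omega\leqslant1$. It follows that
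$$\varepsilon t\leqslant\varepsilon t\sum_{i\in U}b_i|z_i|=(y^1-y^2-y^3+y^4)^*z\leqslant4\beta,$$
which contradicts $\varepsilon>2^{10}\beta$. Lemma A.1 now gives
$$V_m\leqslant2^mt^{m-n}\,m!\sum_{|J|=m}\ \sum_{b\in\mathcal B_J}\ \prod_{i\in J}b_i.\tag{B.3}$$

*Summation over scales.* For fixed $J$, the boxes $\prod_{i\in J}(b_i/4,b_i/2]$, $b\in\mathcal B_J$, are disjoint and have volume $4^{-m}\prod_ib_i$. By (B.2), every point of such a box lies below $(2\tilde h+\mu)_J$, where $\tilde h=(h+y)/2\in\mathcal Q$. Lemma A.2 with $\nu^l=\mu$ yields
$$m!\sum_{|J|=m}\ \sum_{b\in\mathcal B_J}\ \prod_{i\in J}b_i\leqslant20^mV_\star.$$
Together with (B.3), this gives
$$V_m\leqslant40^m2^{-8(m-n)}V_\star\leqslant4^{4n-m}V_\star.\tag{B.4}$$

*Conclusion.* Choose $j$ with $V_j=V_\star$. Inequality (B.4) forces $j\leqslant4n$. Lemma A.3 then gives $V_\star\leqslant2^{14j}\leqslant4^{28n}$. Substituting this into (B.4) proves that $V_m\leqslant4^{32n-m}$. ∎

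**Proof of Theorem 3.1.** Replacing $\mathcal Y$ by the closed convex cone it generates does not change the notion of approximation. Let $\mathcal T$ consist of the elements of this cone with $y^*\mathbb 1\leqslant1$. The two definitions of $\mathcal C$ then agree. Take $\mu=0$, $n=2s$ and $\beta=2\gamma$. If $|I_\omega|=2s$ and $\upsilon$ is a $\gamma$-approximation of $\omega$ with $|I_\upsilon|\leqslant s$, then $z=2(\omega-\upsilon)$ satisfies (3.1). Proposition 3.2 applies. ∎

**Proof of Theorem 3.3.** Set $\tilde M_i=(M+\rho\mathbf I)^{-1/2}M_i(M+\rho\mathbf I)^{-1/2}$ and
$$\mathcal T=\big\{(\operatorname{tr}(Y\tilde M_i))_{i\in[N]}\mid Y\succeq0,\ \operatorname{tr}Y\leqslant1\big\},\qquad\mu_i=\operatorname{tr}(\tilde M_i)/d.$$
The set $\mathcal C$ of Proposition 3.2 is then defined by the two matrix inequalities in the statement.

Let $\omega\geqslant0$ satisfy $|I_\omega|=n$ and $\mu^*\omega\leqslant1$, and set $H=\mathbf I+\sum_i\omega_i\tilde M_i$. Lemma A.4 applies to $B_i=\omega_iH^{-1/2}\tilde M_iH^{-1/2}$, $i\in I_\omega$. Put $z_i=\alpha_i\omega_i$. For $y\in\mathcal T$ with $y^*\omega\leqslant1$,
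$$|y^*z|\leqslant16\sqrt{d/n}\,\operatorname{tr}(YH)\leqslant32\sqrt{d/n}.$$
Proposition 3.2 with $n=\lfloor2^{30}d/\varepsilon^2\rfloor+1$ gives the tail bound.

In the Nyström case, $d\leqslant k+\tau_k/\rho=2k$. Set $P=\mathbf I-P_{\hat\upsilon}$. Since $PA(\hat\upsilon)P=0$, the lower constraint gives $PAP\preceq\rho\mathbf I$. The residual $X^*PX\preceq\mathbf K$ has the same non-zero eigenvalues as $PAP$. Its $j$-th eigenvalue is therefore at most $\min\{\rho,\lambda_j\}$, and the three error bounds follow. ∎

In the proofs of Theorems 4.1 and 4.4, $W_i(u)$ is the optimal value of (2.1) when $c_i$ is replaced by $u>0$ and the other costs are fixed. This function is concave and non-decreasing, and $W_i'(c_i)=\hat\upsilon_i$ almost surely. We also set $\kappa=\mathbb E\,c^*\hat\upsilon$.

**Proof of Theorem 4.1.** Here $\hat h=\mathbf S(\mathbb 1-\hat\upsilon)/\theta$, so $\hat h^*\mathbb 1=D(\hat\upsilon)/\theta+c^*\hat\upsilon$. By (2.4), $\mathbb ED(\hat\upsilon)/\theta+\kappa\leqslant m$, and hence
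$$\kappa\,\mathbb ED(\hat\upsilon)\leqslant\theta m^2/4.\tag{B.5}$$

*Sensitivity to the costs.* Almost surely, $\mathbf S_{\hat I,\hat I}$ is invertible. Otherwise some $z\neq0$ supported in $\hat I$ would satisfy $\mathbf Sz=0$ and $c^*z=\hat h^*z=0$, contradicting uniqueness. Let $s_i$, $i\in\hat I$, be the diagonal entries of the inverse, and set $s_i=0$ for $i\notin\hat I$.

Almost surely, we also have $c_i>\hat h_i$ outside $\hat I$. The formula $\hat\upsilon_{\hat I}=\mathbf S_{\hat I,\hat I}^{-1}(\mathfrak g-\theta c)_{\hat I}$ then remains valid for nearby costs, so $W_i''(c_i)=-\theta s_i$. Since $W_i'$ is non-negative and non-increasing,
$$\int_0^\infty u^2e^{-u}\big(-W_i''(u)\big)du=\int_0^\infty2t\int_t^\infty e^{-u}\big(-W_i''(u)\big)du\,dt\leqslant\int_0^\infty2te^{-t}W_i'(t)\,dt.$$
Averaging over the other costs and summing over $i$ gives
$$\mathbb E\sum_ic_i^2s_i\leqslant2\kappa/\theta.\tag{B.6}$$

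*Counting the support.* Let $\dim\mathcal E\leqslant k$, and let $\Pi$ be the orthogonal projection onto $\mathcal E^\perp$. Set $\phi_i=x_ix_i^*$, $\delta_i=\|\Pi\phi_i\|_{\rm F}$ and $\Delta=\sum_i\delta_i$. For $J\subseteq\hat I$, let $\Pi_J$ be the orthogonal projection onto $\operatorname{span}\{\phi_i\}_{i\in J}$, and let $\{\psi_i\}_{i\in J}$ be the dual basis in this span. The number $1/\|\psi_i\|_{\rm F}$ is the distance from $\phi_i$ to the span of the other $\phi_j$, $j\in J$, so $\|\psi_i\|^2_{\rm F}\leqslant s_i$. Consequently,
$$|J|-k\leqslant\operatorname{tr}(\Pi_J\Pi)=\sum_{i\in J}\langle\psi_i,\Pi\phi_i\rangle\leqslant\sum_{i\in J}\delta_i\sqrt{s_i}.$$
For $u>0$, apply this to $J=\{i\in\hat I\mid c_i>u\delta_i\}$. We have $\mathbb E|\hat I\setminus J|\leqslant u\Delta$ and $\mathbb E\sum_{i\in J}\delta_i^2/c_i^2\leqslant\Delta/u$. By CS and (B.6),
$$m-k\leqslant u\Delta+\sqrt{2\kappa\Delta/(\theta u)}.$$
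Optimising over $u$ gives $(m-k)^3\leqslant27\kappa\Delta^2/(2\theta)$. We multiply by $\mathbb ED(\hat\upsilon)$ and use (B.5) and $k\leqslant m/4$ to obtain
$$\mathbb ED(\hat\upsilon)\leqslant\frac{27m^2\Delta^2}{8(m-k)^3}\leqslant\frac{8\Delta^2}m.$$

*Dependence on the spectrum.* Let $w$ be admissible for $\Gamma_k$, and work in an eigenbasis of $A$. The Hermitian matrices supported on $\{(j,l)\mid w_jw_l<1\}$ form a real space of dimension at most $k$. For this space,
$$\delta_i^2\leqslant\sum_{j,l}w_jw_l|x_{i,j}|^2|x_{i,l}|^2,\qquad\text{so}\qquad\Delta\leqslant\sum_{i,j}w_j|x_{i,j}|^2=\sum_j\lambda_jw_j.$$
Hence $\Delta_k\leqslant\Gamma_k$. ∎

**Proof of Theorem 4.2.** Assume that $\Gamma=\Gamma_{12m}>0$. Let $w\geqslant0$ satisfy $\sum_j\lambda_jw_j<\Gamma$. Suppose that $w_jw_l<1$ for exactly $n$ pairs $j<l$, and that $w_j<1$ for exactly $q$ indices. Then $2n+q\geqslant12m+1$ and $n\geqslant\binom q2\geqslant q-1$, so $n\geqslant4m$.

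Consider $\sum_{j<l}z_{jl}\sqrt{w_jw_l}$, where $z_{jl}\in[0,1]$, $\sum_{j<l}z_{jl}=4m$, $w\geqslant0$ and $\sum_j\lambda_jw_j\leqslant\Gamma$. This function is linear in $z$ and concave in $w$. By the count above and continuity, its minimum over $z$ is at most $4m$ for every $w$. The minimax theorem and homogeneity give a single $z$ such that
$$\sum_{j<l}z_{jl}u_ju_l\leqslant\frac{4m}\Gamma\sum_j\lambda_ju_j^2\quad\text{for all }u\geqslant0.$$
Extend $z$ symmetrically, with zero diagonal. The Perron-Frobenius theorem, applied to each irreducible block of $(z_{jl}/\sqrt{\lambda_j\lambda_l})$, gives $u>0$ with $\sum_lz_{jl}u_l\leqslant8m\lambda_ju_j/\Gamma$ for all $j$. Set
$$t=\frac\Gamma{48m},\qquad\eta=\frac{\lambda_1}{12m},\qquad b_{jl}=\frac{tu_l}{u_j}.$$
Then $b_{jl}b_{lj}=t^2$ and $\sum_lz_{jl}b_{jl}\leqslant\lambda_j/6$.

Discard the pairs with $z_{jl}=0$ and the pairs $(1,l)$ with $b_{1l}>\eta$. The remaining pairs $j<l$ have total $z$-weight between $2m$ and $4m$. For each of them, define
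$$x_{jl}=\sqrt{z_{jl}}\big(\sqrt{b_{jl}}\,e_j+\sqrt{b_{lj}}\,e_l+\mathrm i\,\zeta_{jl}\,e_1\big)\in\mathbb C^p,$$
where $\zeta_{jl}\geqslant0$ is chosen so that the first coordinate has squared modulus $z_{jl}\eta$. Let $\mathbf K$ be the Gram matrix of these vectors. Each has at most three non-zero coordinates, so $A$ is dominated by three times its diagonal part. Hence $A\preceq\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, as required.

Let $|I_\upsilon|\leqslant m$, and set $r_{jl}=z_{jl}(1-\upsilon_{jl})$ for the remaining pairs. The $(1,1)$ entry of $A-A(\upsilon)$ is $\eta\sum r_{jl}$, and its $(j,l)$ entry has real part $tr_{jl}$. Therefore
$$D(\upsilon)\geqslant\eta^2\Big(\sum r_{jl}\Big)^2+2t^2\|r\|_2^2.$$
The entries of $r$ outside $I_\upsilon$ sum to at least $m$. It follows that
$$m\leqslant\Big|\sum r_{jl}\Big|+\sqrt m\,\|r\|_2\leqslant m\sqrt{D(\upsilon)}\Big(\frac{12}{\lambda_1}+\frac{34\sqrt m}\Gamma\Big).$$
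Since $46^2<2^{12}$, the bound holds for $D$. It applies to every multiple of $\upsilon$, and hence to $R$. ∎

**Proof of the estimates in Remark 4.3.** Let $\lambda_j=j^{-a}$. For $w_j=(\min\{j,L\}/\sqrt L)^{a-1}$, there are $O(L\log L)$ pairs with $w_jw_l<1$, and $\sum_j\lambda_jw_j=O(L^{(1-a)/2}\log L)$.

Conversely, by rearrangement, an admissible $w$ may be taken non-decreasing. Let $L=2^r$, with $r$ minimal such that $(r+1)2^r\geqslant8k$. The rectangles $(2^{i-1},2^i]\times(2^{r-i-1},2^{r-i}]$, $0\leqslant i\leqslant r$, are disjoint, and each contains at least $L/4$ integer points. Hence $w_{2^i}w_{2^{r-i}}\geqslant1$ for at least half of these $i$. For each such $i$,
$$2^{i(1-a)}w_{2^i}+2^{(r-i)(1-a)}w_{2^{r-i}}\geqslant2L^{(1-a)/2}.$$
For $p\geqslant2L$, we also have $\sum_j\lambda_jw_j\geqslant2^{-a}\sum_{i\leqslant r}2^{i(1-a)}w_{2^i}$. Both bounds use $L\asymp k/\log k$, so $\Gamma_k^2\asymp k^{1-a}(\log k)^{1+a}$.

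Now let $\lambda_j=2^{-j}$. The choice $w_j=2^{(j-L)/2}$ with $L=\lfloor\sqrt{k/2}\rfloor$ gives $\Gamma_k=O(2^{-L/2})$. At most $\sqrt k$ entries of an admissible $w$ are below 1, so $\Gamma_k\geqslant\tau_{\lfloor\sqrt k\rfloor}$. ∎

**Proof of Theorem 4.4.** Set $G=(\mathbf I+A(\hat\upsilon))^{-1}$, $b_i=x_i^*Gx_i$ and $\bar T=\mathbb E\,T(\hat\upsilon)=\mathbb E\sum_ib_i$. We have $\hat h_i=x_i^*GAGx_i/\theta\geqslant0$, so (2.4) gives $\theta m=\mathbb E\operatorname{tr}(AGAG)$. Since $A^{1/2}GA^{1/2}\preceq A$, separating its $k$ largest eigenvalues and using CS yields
$$\bar T\leqslant\tau_k+\sqrt{k\theta m}.\tag{B.7}$$
Next, $\theta c^*\hat\upsilon=\theta\hat h^*\hat\upsilon=\operatorname{tr}(A(G-G^2))$ and $\mathbf I-P_{\hat\upsilon}\preceq G^2$. Therefore
$$\mathbb E\,C_{\rm tr}(\hat\upsilon)\leqslant\bar T-\theta\kappa.\tag{B.8}$$

We now bound $\kappa$ from below. Conditionally on the other costs, both sides of the identity
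$$\mathbb E\,c_i\hat\upsilon_i=\mathbb E\int_0^{c_i}\big(W_i(c_i)-W_i(u)\big)du$$
equal $\int_0^\infty uW_i'(u)e^{-u}du$. For $0<u\leqslant\hat h_i\leqslant c_i$, use $\hat\upsilon+te_i$ as a competitor in the problem defining $W_i(u)$. The Sherman-Morrison formula gives
$$W_i(c_i)-W_i(u)\geqslant\sup_{t\geqslant0}\Big(\frac{t\hat h_i}{1+tb_i}-tu\Big)=\frac{\big(\sqrt{\hat h_i}-\sqrt u\big)^2}{b_i}.$$
Integrating over $u\in(0,\hat h_i)$ and using CS, we obtain
$$\kappa\geqslant\mathbb E\sum_i\frac{\hat h_i^2}{6b_i}\geqslant\frac{m^2}{6\bar T}.$$

Set $\zeta=m\sqrt{\theta/6}/\bar T$ and $r=\sqrt{6k/m}<1$. Inequality (B.8) gives $0\leqslant\mathbb E\,C_{\rm tr}(\hat\upsilon)\leqslant(1-\zeta^2)\bar T$, so $\zeta\leqslant1$. Inequality (B.7) reads $(1-r\zeta)\bar T\leqslant\tau_k$. Hence
$$\mathbb E\,C_{\rm tr}(\hat\upsilon)\leqslant\tau_k\max_{0\leqslant\zeta\leqslant1}\frac{1-\zeta^2}{1-r\zeta}=\frac{2\tau_k}{1+\sqrt{1-r^2}}.\qquad∎$$
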